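# Sparseness Without Analyticity: Asymptotic Results for Smooth Kernels and Non-Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The limiting fraction of support vectors of a kernel classifier is known when the kernel is analytic and the loss has a single corner. We weaken both requirements. We find the limit for every non-increasing, classification calibrated convex loss with a corner at its first minimizer. It agrees with the formula of Bartlett and Tewari unless the loss also has a corner at the mirror image of that minimizer, in which case a larger formula applies. The result holds for analytic kernels and for two classes of infinitely differentiable kernels that need not be analytic. These include all Sobolev kernels of infinite order and, when the labels are noisy, the Gevrey kernels. An example shows that smoothness of the kernel is not enough by itself.

**Keywords:** kernel methods, support vector machines, sparseness, non-analytic kernels, Remez inequality

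## 1. Introduction

Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X\subset\mathbb R^d$, and let $\eta(x)=P(Y=1\mid X=x)$. Given a kernel $k$ with reproducing kernel Hilbert space $H$ and a convex loss $\phi:\mathbb R\to[0,\infty)$, a kernel classifier predicts with the sign of

$$f_{T,\lambda}=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\phi(y_if(x_i)).\tag{1}$$

This function is a linear combination of the $k(\cdot,x_i)$. The points with non-zero coefficients are the support vectors. Their number, $\#SV(f_{T,\lambda})$, determines the cost of a prediction.

Steinwart (2003) gave general asymptotic lower bounds on this number. For the hinge loss and kernels such as the Gaussian, he then showed that the fraction of support vectors tends to twice the Bayes risk (Steinwart, 2004). Bartlett and Tewari (2007, Theorem 5) extended this to losses that are continuously differentiable up to a corner at some $t_0>0$ and constant afterwards. Such a loss allows $\eta$ to be estimated in an interval $(1-\gamma_0,\gamma_0)$, and the limiting fraction is $\mathbb E_xG_0(\eta(x))$, where

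$$G_0(\eta)=\min\Big\{1,\ \frac{\min\{\eta,1-\eta\}}{1-\gamma_0}\Big\}.$$

They conjectured that losses outside their family cannot attain the smaller bounds of Steinwart (2003), and suggested that the differentiability assumption could be relaxed. Related bounds for regression are due to Steinwart and Christmann (2009).

Both limit theorems for classification assume an analytic kernel. A point with $y_if_{T,\lambda}(x_i)=t_0$ can have any coefficient in an interval, so one has to show that such points are rare. Analyticity gives this because a non-constant analytic function has level sets of measure zero. That argument is unavailable as soon as $H$ contains functions with flat pieces, as it does for the kernel with Fourier transform $\exp(-|\omega|^{1/2})$.

We improve the theorem of Bartlett and Tewari in two directions.

First, we prove the limit theorem for two classes of smooth kernels that need not be analytic. In place of analyticity we use the holes that occur in a random sample. Near a hole, a kernel expansion with bounded coefficients cannot stay extremely close to a non-zero constant. Applying this at several scales shows that few sample points lie on a level set. For noisy labels, Lipschitz losses and kernels such as the one just mentioned, the regularization parameter may even decay at any polynomial rate.

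Second, we remove the differentiability assumption on the loss. Additional corners have no effect, except for a corner at $-t_0$. For example, the loss $(1-t)_++(-1-t)_+$ has the same population minimizers as the hinge loss. Yet where $\eta=3/4$, it makes $5/8$ of the points support vectors, against $1/2$ for the hinge loss. Along the way we obtain the lower bound that settles the conjecture.

## 2. Notation and Known Results

Throughout, $\mathcal X$ is a closed ball and the marginal $P_x$ has a Lebesgue density $p$. The kernel is continuous and universal, meaning that $H$ is dense in $C(\mathcal X)$. We call it *analytic* if every function in $H$ is real analytic in the interior of $\mathcal X$.

We write $R_{\phi,P}(f)=\mathbb E_P\phi(yf(x))$, with $R_{\phi,T}(f)$ for its empirical version and $R_{\phi,P}$ for its infimum over measurable $f$. The distribution is *non-trivial* if $R_{\phi,P}$ is smaller than the infimum over constant $f$. It is *noisy* if $0<\eta(x)<1$ almost surely. Indicators are written $I_{(\cdot)}$, and $|B|$ is the Lebesgue measure of $B\subset\mathbb R^d$. Constants $C$ may change from line to line, but do not depend on $n$ or on the sample. Constants $C_d$ depend only on $d$.

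### 2.1 Loss Functions

We use two assumptions on the convex loss $\phi$.

**(A1)** $\phi'(0)$ exists and is negative, $\phi$ has a smallest minimizer $t_0$, and $\phi'_-(t_0)<0$.

**(A2)** $\phi$ is non-increasing.

The first part of (A1) is classification calibration. If the rest of (A1) fails, there is no sparseness where $0<\eta<1$ (Bartlett and Tewari, 2007, Lemma 1 and Theorem 3). Put

$$u=-\phi'_-(t_0),\qquad v=-\phi'_+(-t_0),\qquad w=-\phi'_-(-t_0),\qquad \gamma_0=\frac v{u+v},$$

so that $0<u\le v\le w$. Define $G_\phi$ by $G_\phi(1-\eta)=G_\phi(\eta)$ and

$$G_\phi(\eta)=\begin{cases}1&1/2\le\eta\le\gamma_0,\\[1mm] (1-\eta)\Big(1+\dfrac{\eta w}{\eta u+(1-\eta)(w-v)}\Big)&\gamma_0\le\eta\le1.\end{cases}\tag{2}$$

If $w=v$, then $G_\phi=G_0$. If $w>v$, then $G_\phi>G_0$ on $(\gamma_0,1)$, since there the difference has the sign of $(w-v)(\eta u-(1-\eta)v)$.

### 2.2 Kernels

The new kernels have the form

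$$k(x,x')=(2\pi)^{-d}\int e^{\mathrm i\langle\omega,x-x'\rangle}\rho(|\omega|)\,d\omega,$$

with $\rho:[0,\infty)\to(0,\infty)$ continuous. Such kernels are universal (Micchelli et al., 2006). Let $s(R)=-R\rho'(R)/\rho(R)$ be the local decay exponent of $\rho$. We consider two classes.

**(K1)** $1/\rho(R)=\sum_{j\ge0}c_jR^{2j}$ for all $R$, where $c_j\ge0$ and infinitely many $c_j$ are non-zero.

**(K2)** For large $R$, $\rho$ is twice continuously differentiable and $0\le Rs'(R)\le\beta s(R)$ for a constant $\beta$. Moreover, $s(R)\to\infty$.

Class (K1) corresponds to the infinite-order Sobolev penalties $\sum_jc_j\|\nabla^jf\|_{L^2}^2$. It contains the Gaussian kernel, and also the kernel with $c_j=1/(4j)!$. Class (K2) contains $\rho(R)=\exp(-\log^2(1+R))$, and $\rho(R)=\exp(-R^a)$ for every $a>0$. For $a<1$ the latter are Gevrey kernels (see Karvonen and Oates, 2026). They are not analytic, and their spaces contain non-constant functions that are constant on open sets.

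In both classes, $s$ is eventually non-decreasing and tends to infinity. Under (K1) this holds because $s(R)$ and $Rs'(R)$ are the mean and variance of $2j$ under the weights $c_jR^{2j}\rho(R)$. Thus $\log\rho$ is concave in $\log R$ beyond some $R_0$. Comparing with a tangent line, and using boundedness of $\rho$ on $[0,R_0]$, gives

$$\rho(R')\le C\rho(R)\,(R/R')^{s(R)}\qquad\text{for all large }R\text{ and all }R'>0.\tag{3}$$

In particular, $\rho$ decays faster than every power.

### 2.3 Three Known Results

The first is the Remez inequality of Brudnyi and Ganzburg (1973). If $q$ is a polynomial of degree at most $m$ and $E$ is a subset of positive measure of a cube $Q\subset\mathbb R^d$, then

$$\sup_Q|q|\le\big(4d\,|Q|/|E|\big)^m\sup_E|q|.\tag{4}$$

The second concerns a linear space $\mathcal V$ of measurable functions with $\dim\mathcal V\le\varepsilon n$, where $\varepsilon\le1$. The sets $\{q<0\}$, $q\in\mathcal V$, cut at most $(e/\varepsilon)^{\varepsilon n}$ subsets out of $n$ points. The expected largest difference between their empirical and true probabilities is at most a universal constant times $\sqrt\varepsilon$ (Devroye and Lugosi, 2001, Chapters 3 and 4).

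The third concerns the sup-norm covering numbers $\mathcal N(\delta)$ of the unit ball of $H$. We will need

$$\log\mathcal N(\varepsilon\sqrt{\lambda_n})=o(n)\qquad\text{for every }\varepsilon>0.\tag{5}$$

These numbers are finite by the Arzelà–Ascoli theorem, so (5) holds whenever $\lambda_n\to0$ slowly enough. Under (K1) or (K2), the unit ball is bounded in $C^j(\mathcal X)$ for every $j$, so $\log\mathcal N(\delta)=O(\delta^{-d/j})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). In that case (5) holds whenever $\lambda_n\ge n^{-a}$ for some $a$.

## 3. Preliminary Results

This section is about level sets of kernel expansions, and the loss plays no role in it. Put $N=n^{1/d}$ and $z_i=Nx_i$. A *cell* is a half-open cube of the integer grid. Let $S_n$ be the sum over cells of the squared number of $z_i$ in the cell. If $p\in L^2$, the Cauchy–Schwarz inequality gives

$$\mathbb ES_n\le n(1+\|p\|_2^2),\qquad P_x(Nx\in B)\le\|p\|_2\,(|B|/n)^{1/2}.\tag{6}$$

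For a finite signed measure $\nu$ and a function $M$, let $M(D)\nu$ be the inverse Fourier transform of $M\hat\nu$. Write $[M]=\sup_\xi(1+|\xi|)^{2d}|M(\xi)|$.

**Lemma 1** *If $\nu=\sum_ia_i\delta_{z_i}$ with $|a_i|\le A$, and $[M]<\infty$, then*
$$\sum_{\text{cells }c}\ \sup_c|M(D)\nu|^2\le C_dA^2[M]^2S_n.$$

**Proof** The Sobolev embedding on each cell gives $\sum_c\sup_c|g|^2\le C_d\|g\|^2_{W^{d,2}}$. By Cauchy–Schwarz and duality, $\|\nu\|^2_{W^{-d,2}}\le C_dA^2S_n$. Finally, $M(D)$ maps $W^{-d,2}$ to $W^{d,2}$ with norm at most $C_d[M]$. ■

Fix $\kappa>0$. Call $z\in\mathbb R^d$ a *hole* if $\sum_i(1+|z-z_i|)^{-d-1}\le\kappa$. Call a sample point *isolated* if it is a hole for the remaining points.

**Lemma 2** *Let "defect" mean a hole or, if $P$ is noisy, let it mean an isolated point with a prescribed label. For either meaning, let $Y_\ell$ be the set of $x$ such that no defect lies within distance $\ell$ of $Nx$. Then*
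$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb E\,P_x(Y_\ell)=0.$$

**Proof** Fix a Lebesgue point $x$ of $p\eta$ and $p(1-\eta)$ with $p(x)>0$, and with $0<\eta(x)<1$ in the noisy case. This covers $P_x$-almost every $x$.

The number of points $z_i-Nx$ in a fixed ball is binomial with a convergent mean. Given this number, the labelled points are i.i.d. with a law that converges in total variation. So, on the ball, they converge in total variation to a homogeneous Poisson process of intensity $p(x)$ with independent labels.

This process has a defect for the threshold $\kappa/2$ with positive probability. Indeed, ask that a large ball about the origin be empty, or that its only point lie in the unit ball and carry the prescribed label. Independently of this, the points $z'$ outside the large ball satisfy $\sum|z'|^{-d-1}\le\kappa/2$ with probability at least $1/2$, by Markov's inequality. By ergodicity, such a defect exists somewhere almost surely. Hence the probability $\delta_\ell$ that there is none within distance $\ell$ of the origin tends to $0$.

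Let $L\ge2\ell$. The averages of $p$ over balls centred at $x$ are bounded. Summing over dyadic shells gives

$$\mathbb E\sup_{|z-Nx|\le\ell}\ \sum_{i:\,|z_i-Nx|>L}(1+|z-z_i|)^{-d-1}\le C(x)/L.$$

Therefore $\limsup_n\Pr(x\in Y_\ell)\le\delta_\ell+2C(x)/(\kappa L)$. Let $L\to\infty$ and then $\ell\to\infty$. Integration over $x$, using Fatou's lemma and bounded convergence, finishes the proof. ■

The next lemma approximately undoes convolution with the kernel on a band of frequencies, using a function of small support. For a fixed $r\in(0,1]$, put

$$\sigma=s(rN),\qquad m=\lceil\sigma+\sqrt\sigma\,\rceil,\qquad\rho_n(\xi)=\frac{\rho(N|\xi|)}{\rho(Nr)}.\tag{7}$$

Under (K1) or (K2) we have $m\to\infty$, and (3) gives

$$\rho_n(\xi)\le C(r/|\xi|)^\sigma.\tag{8}$$

**Lemma 3** *There is a constant $\Gamma\ge1$, depending only on $d$, with the following property. Fix $r\in(0,1]$ and $\vartheta\in[1,1/r]$. Let $\hat\psi$ be smooth, real, radial and supported in $\{|\xi|\le r/2\}$. Assume either (K1), or (K2) together with $\hat\psi=0$ on $\{|\xi|\le r/4\}$. Then for large $n$ there is a function $\Psi$ supported in $[-\vartheta m/4,\vartheta m/4]^d$ such that*
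$$\|\Psi\|_1\le\Big(\frac{\Gamma}{r\vartheta}\Big)^m\qquad\text{and}\qquad[\hat\Psi\rho_n-\hat\psi]\to0\ \text{ as }n\to\infty.$$

**Proof** We first find finitely many pairs $(\Pi_l,\zeta_l)$ such that $\sum_l\Pi_l\rho_n\zeta_l\to\hat\psi$ uniformly. Each $\Pi_l$ will be a polynomial in $|\xi|^2$ with non-negative coefficients and degree at most $m$ in $\xi$. Each $\zeta_l$ will be supported in $\{|\xi|\le r/2\}$. They will satisfy

$$\Pi_l\rho_n\le C(1+|\xi|)^2,\qquad\sum_l|\zeta_l|\le C,\qquad\sum_l|\zeta_l(\xi)-\zeta_l(\xi')|\le C\sqrt m\,|\xi-\xi'|.\tag{9}$$

Under (K1) one pair suffices. Take $\zeta=\hat\psi$ and $\Pi(\xi)=\rho(Nr)\sum_{2j\le m}c_j(N|\xi|)^{2j}$. Then $\Pi\rho_n\le1$ everywhere. For $|\xi|\le r/2$, (8) gives

$$1-\Pi\rho_n\le\rho_n(\xi)(|\xi|/r)^m\le C2^{-\sqrt\sigma}.$$

Under (K2), let $L=\lceil\sqrt m\,\rceil$ and $r_l=(r/2)2^{-l/L}$ for $0\le l\le L$. Let $\chi_l$ be the hat functions, piecewise linear in $\log|\xi|$ with nodes $r_l$, that sum to one on the annulus $r/4\le|\xi|\le r/2$. Let $m_l$ be the even integer in $[s(Nr_l),s(Nr_l)+2)$. For large $n$ it is at most $m$. Set

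$$\Pi_l(\xi)=\frac{\rho(Nr)}{\rho(Nr_l)}\Big(\frac{|\xi|}{r_l}\Big)^{m_l},\qquad\zeta_l=\frac{\chi_l\hat\psi}{\Pi_l\rho_n}.$$

Then $\sum_l\Pi_l\rho_n\zeta_l=\hat\psi$, and (3) gives the first bound in (9). The function $\log(\Pi_l\rho_n)$ vanishes at $|\xi|=r_l$, and its derivative in $\log|\xi|$ is $m_l-s(N|\xi|)$. On the support of $\chi_l$, this derivative is at most $2+\beta\sigma/L\le C\sqrt m$ in absolute value. So $\Pi_l\rho_n$ lies between two positive constants there. At most two of the $\chi_l$ are non-zero at any point, and the other two bounds in (9) follow.

We now localize with a cutoff of Ehrenpreis type (see Hörmander, 1983, Chapter 1). Write $\operatorname{sinc}x=(\sin x)/x$. Let $W\in\mathbb R^d$ have i.i.d. coordinates with density proportional to

$$\operatorname{sinc}(x)^{2d+6}\operatorname{sinc}(x/m)^{2m}.$$

The second factor is at least $1/2$ on $[-1,1]$ and at most $\min\{1,(m/|x|)^m\}$ everywhere. Hence $\mathbb E|W|^{2d+3}\le C_d$ and $\mathbb E|W|^m\le(C_dm)^m$. The characteristic function of $W$ is supported in $[-2d-8,2d+8]^d$. Put $Z=4(2d+8)W/(\vartheta m)$ and define

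$$\hat\Psi(\xi)=\sum_l\Pi_l(\xi)\,\mathbb E\,\zeta_l(\xi-Z).$$

The inverse transform of $\mathbb E\,\zeta_l(\cdot-Z)$ has the characteristic function of $Z$ as a factor, and $\Pi_l$ acts as a differential operator. So $\Psi$ has the stated support.

By (9), $\Pi_l\le C$ on the sphere $|\xi|=r$. Its coefficients are non-negative, so $\Pi_l(\xi+Z)\le C(1+|Z|/r)^m$ for $|\xi|\le r$. Minkowski's inequality and $r\vartheta\le1$ now give

$$\|\Psi\|_\infty\le\|\hat\Psi\|_1\le C\,\mathbb E(1+|Z|/r)^m\le C\big(C_d/(r\vartheta)\big)^m.$$

Since $C(\vartheta m)^d\le2^m$ for large $n$, the bound on $\|\Psi\|_1$ follows, with $\Gamma$ depending only on $d$.

Finally, $\zeta_l(\xi-Z)-\zeta_l(\xi)$ vanishes when $|\xi|>1+|Z|$. So (9) yields

$$\Big[\hat\Psi\rho_n-\sum_l\Pi_l\rho_n\zeta_l\Big]\le C\sqrt m\ \mathbb E\big(|Z|(2+|Z|)^{2d+2}\big)=O(m^{-1/2}).\qquad■$$

For a linear space $\mathcal V$ of measurable functions, define

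$$\operatorname{err}_{\mathcal V}(g)=\min_{q\in\mathcal V}\ \frac1n\#\{i:q(x_i)g(x_i)\le0\}.$$

If this is small, then $g$ vanishes at few sample points, and an element of $\mathcal V$ reproduces most of its signs.

The following theorem is our substitute for analyticity. The idea of placing a band-limited test function in a hole appears in Ghosh and Lebowitz (2018), who show that point processes with a spectral gap have bounded holes. The subdivision into cubes is in the spirit of arguments on propagation of smallness (for example, Logunov and Malinnikova, 2018).

**Theorem 4** *Let $p\in L^2$, and let $k$ satisfy (K1) or (K2) with $s(R)=o(R)$. Fix $A\ge1$. Consider pairs $(h,t)$ with $t\in\mathbb R$ and $h=\frac1n\sum_ia_ik(\cdot,x_i)$, $|a_i|\le A$, in one of two situations.*

*(I) The kernel satisfies (K1). A pair is admissible if $|t|\ge1/A$.*

*(II) $P$ is noisy. A pair is admissible if $|t|\ge n^{-A}$, and $|a_i|\ge1/A$ whenever $y_ih(x_i)\le0$.*

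*Then for every $\varepsilon>0$ and all large $n$, there is a non-random space $\mathcal V$ of dimension at most $\varepsilon n$ such that, with probability at least $1-\varepsilon$, every admissible pair has $\operatorname{err}_{\mathcal V}(h-t)\le\varepsilon$.*

**Proof** Fix an odd integer $\Lambda\ge5$. Choose $J$ with $(1-\Lambda^{-d})^{J-1}\le1/\Lambda$, and use (7) with $r=\Lambda^{-J}$. For $1\le j\le J$, a *$j$-cube* is a half-open cube of the grid $m\Lambda^j\mathbb Z^d$. Let $\Omega$ be the union of the $J$-cubes that meet $N\mathcal X$. Since $m=o(N)$, we have $|\Omega|\le2|\mathcal X|n$ for large $n$.

Let $\mathcal V$ consist of the functions of $z=Nx$ that are polynomials of degree less than $m$ on each $1$-cube in $\Omega$. Then

$$\dim\mathcal V\le2|\mathcal X|\,n\,\Lambda^{-d}.\tag{10}$$

We treat $t>0$. Negative $t$ is handled with the same $\mathcal V$ by exchanging the labels. We may also assume $t\le Ak(0,0)$, since otherwise $h-t$ has constant sign. With $\nu=\sum_ia_i\delta_{z_i}$, put

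$$g(z)=\frac{h(z/N)-t}{\rho(Nr)}=\rho_n(D)\nu(z)-\frac t{\rho(Nr)},\qquad z\in\mathbb R^d.$$

There are four steps. Every $o_P$ bound in them depends on the sample only, and so is uniform over admissible pairs.

**Step 1.** We approximate $g$ by polynomials. Write $g=g^\flat+g^\sharp$, where $g^\sharp=(I_{(|\xi|>1)}\rho_n)(D)\nu$. By (8), for large $n$,

$$[I_{(|\xi|>1)}\rho_n]\le Cr^\sigma,\qquad[\xi^\alpha I_{(|\xi|\le1)}\rho_n]\le Cr^\sigma\quad\text{for }|\alpha|=m.$$

Call a cell *rough* if $|g^\sharp|$, or some $|\partial^\alpha g^\flat|$ with $|\alpha|=m$, exceeds $(2r)^m$ somewhere in it. By Lemma 1, the number of rough cells is at most $Cm^d4^{-m}r^{-2(m-\sigma)}S_n$. Because $m-\sigma=O(\sqrt m)$, this is at most $2^{-m}S_n$ for large $n$.

Let $U$ be the union of the $J$-cubes that contain a rough cell. Then $|U|\le(m\Lambda^J)^d2^{-m}S_n=o_P(n)$. The number of $z_i$ in $U$ is at most $(|U|S_n)^{1/2}=o_P(n)$.

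For a $j$-cube $Q\subset\Omega\setminus U$, let $q_Q$ be the Taylor polynomial of $g^\flat$ of degree $m-1$ at the centre of $Q$. Using $m!\ge(m/e)^m$, we get

$$\sup_Q|g-q_Q|\le\frac{(dm\Lambda^j/2)^m}{m!}(2r)^m+(2r)^m\le\tau_j,\qquad\text{where }\tau_j=(5dr\Lambda^j)^m.\tag{11}$$

**Step 2.** We show that $g$ takes comparatively large values near most points. Choose $\psi$ as in Lemma 3, as follows. In situation (I), take $\hat\psi(0)=\rho(0)$ and let the defects be holes. In situation (II), take $\hat\psi=0$ on $\{|\xi|\le r/4\}$ and $\psi(0)=1$, and let the defects be isolated points with label $-1$. Choose $\kappa$ so small that $4A^2\kappa|\psi(z)|\le(1+|z|)^{-d-1}$ for all $z$.

Let $\Psi_j$ be given by Lemma 3 with $\vartheta=\Lambda^j$, and put $e_j=\hat\Psi_j\rho_n-\hat\psi$. Then

$$\Psi_j*g=\Big(\psi*\nu-\frac{t\hat\psi(0)}{\rho(0)}\Big)+\Big(e_j(D)\nu-\frac{te_j(0)}{\rho(0)}\Big).\tag{12}$$

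Since $[e_j]\to0$, Lemma 1 shows that outside a union $U'$ of $o_P(n)$ cells, the second bracket has absolute value at most $1/(4A)$ for every $j$.

Let $z'\notin U'$ be a defect. We claim that for every $j$,

$$|g|\ge\big(r\Lambda^j/(2\Gamma)\big)^m\tag{13}$$

at some point within sup-norm distance $m\Lambda^j/4$ of $z'$.

In situation (I), $|\psi*\nu(z')|\le1/(4A)$, so the first bracket in (12) has absolute value at least $3/(4A)$ at $z'$. In situation (II) we have $z'=z_i$ with $y_i=-1$. If $h(x_i)\ge0$, then $|a_i|\ge1/A$, and the other points contribute at most $1/(4A)$, so the same lower bound holds. In both cases $|\Psi_j*g(z')|\ge1/(2A)$. For large $n$, the claim follows from the bounds on the support and norm of $\Psi_j$. In the remaining case $h(x_i)<0$. Then $|g(z')|\ge n^{-A}/\rho(Nr)\ge1$ for large $n$, so (13) holds at $z'$ itself.

Let $F$ be the set of $z$ such that, for every $j$, (13) holds somewhere within sup-norm distance $m\Lambda^j/3$ of $z$. Fix $\ell$ and let $n$ be large. If $Nx\notin F$, then either $x\in Y_\ell$ or $Nx$ is within distance $\ell$ of $U'$. By (6), the second possibility has $P_x$-measure $o_P(1)$. Letting $\ell\to\infty$ and using Lemma 2 gives

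$$P_x(Nx\notin F)=o_P(1).\tag{14}$$

**Step 3.** We bound the measure of $E=\{z\in\Omega\setminus U:|g(z)|\le2\tau_1\}$. Let $Q\subset\Omega\setminus U$ be a $j$-cube with $j\ge2$. We claim that in at least one of its $\Lambda^d$ subcubes of level $j-1$, the set $E\cap F$ occupies a fraction at most $\delta_0=160d^2\Gamma/\Lambda$.

This is clear if the central subcube misses $F$. Otherwise, since $1/3+1/(2\Lambda)<1/2$, inequality (13) holds at a point of some subcube $Q'$. Suppose that $E$ occupies a fraction $\delta>0$ of $Q'$. By (11), $|q_{Q'}|\le3\tau_{j-1}$ on $E\cap Q'$. Applying (4), and then (11) once more, gives

$$\Big(\frac{\Lambda}{10d\Gamma}\Big)^m\tau_{j-1}\le\sup_{Q'}|g|\le\Big(1+3\Big(\frac{4d}\delta\Big)^m\Big)\tau_{j-1}\le\Big(\frac{16d}{\delta}\Big)^m\tau_{j-1}.$$

Hence $\delta\le\delta_0$, which proves the claim.

By induction on $j$, the set $E\cap F$ occupies a fraction at most $\delta_0+(1-\Lambda^{-d})^{j-1}$ of every $j$-cube. Taking $j=J$ gives $|E\cap F|\le C_d|\Omega|/\Lambda$. With (6) and (14), we obtain

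$$P_x(Nx\in E)\le C_d\|p\|_2\,(|\mathcal X|/\Lambda)^{1/2}+o_P(1).\tag{15}$$

**Step 4.** We return to the sample. Let $q\in\mathcal V$ equal $q_Q$ on each $1$-cube $Q\subset\Omega\setminus U$, and equal $2\tau_1$ on the rest of $\Omega$. By (11), $\{|q|\le\tau_1\}\subset E$. Also by (11), $q(z_i)g(z_i)>0$ unless $z_i\in U$ or $|q(z_i)|\le\tau_1$.

The complement of $\{|q|\le\tau_1\}$ is the disjoint union of $\{q+\tau_1<0\}$ and $\{\tau_1-q<0\}$, and $\mathcal V$ contains the constants. So Section 2.3 and (10) give

$$\operatorname{err}_{\mathcal V}(h-t)\le P_x(Nx\in E)+\Xi_n+o_P(1),$$

where $\Xi_n\ge0$ depends only on the sample and $\mathbb E\,\Xi_n\le C_d(|\mathcal X|\Lambda^{-d})^{1/2}$. The theorem follows from (10), (15) and Markov's inequality on taking $\Lambda$ large. ■

The kernels excluded by the condition $s(R)=o(R)$ behave like analytic ones. The argument is a standard one from the theory of quasi-analytic functions.

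**Lemma 5** *Let $k$ satisfy (K1) or (K2) with $\limsup_{R\to\infty}s(R)/R>0$. Then $|\{f=t\}|=0$ for every $f\in H$ and $t\ne0$.*

**Proof** The function $f$ extends to $\mathbb R^d$ with $\int|\hat f(\omega)|^2/\rho(|\omega|)\,d\omega<\infty$. Then $\hat f$ is integrable, so $f$ vanishes at infinity.

Let $R\to\infty$ along a sequence with $R\le Cs(R)$, and put $m=\lfloor(s(R)-d-1)/2\rfloor$. Splitting the integral at $|\omega|=R$ and using (3) gives $\int|\omega|^{2m}\rho(|\omega|)\,d\omega\le CR^{2m+d}$. By Cauchy–Schwarz, $|\partial^\alpha f|\le(Cm)^m$ everywhere for $|\alpha|=m$. So on any cube of side $\ell$, $f$ is within $(C\ell)^m$ of a polynomial of degree less than $m$.

If $\{f=t\}$ fills at least half of this cube, (4) gives $|f-t|\le(1+(8d)^m)(C\ell)^m$ on it. For small $\ell$ this tends to zero along our sequence, so $f=t$ on the whole cube. If $|\{f=t\}|>0$, the Lebesgue density theorem provides such a cube. Shifting it repeatedly by $\ell/2$ along the axes shows that $f=t$ on $\mathbb R^d$, a contradiction. ■

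## 4. Asymptotic Fraction of Support Vectors

We first describe the dual variables, and then count those that are non-zero.

### 4.1 Dual Formulation

Write $f=f_{T,\lambda_n}$ and $\mu_i=y_if(x_i)$. The optimality condition for (1) is

$$2\lambda_nf=\frac1n\sum_iy_ib_ik(\cdot,x_i),\qquad b_i\in-\partial\phi(\mu_i).\tag{16}$$

The $x_i$ are almost surely distinct, so by universality the Gram matrix is invertible. Thus the $b_i$ are unique, and $\#SV(f)=\#\{i:b_i\ne0\}$. Comparison with the zero function gives $\lambda_n\|f\|_H^2\le\phi(0)$. As in Bartlett and Tewari (2007), we will use the identity

$$\frac1n\sum_ib_i\mu_i=2\lambda_n\|f\|_H^2\ge0.\tag{17}$$

Let $\mathcal X_+=\{\eta\ge\gamma_0,\ \eta>1/2\}$ and $\mathcal X_-=\{\eta\le1-\gamma_0,\ \eta<1/2\}$, and let $\mathcal X_0$ be the rest of $\mathcal X$. At $t_0$, the conditional risk $\eta\phi(t)+(1-\eta)\phi(-t)$ has left derivative $(1-\eta)v-\eta u$ and a non-negative right derivative. Hence there is a measurable $f^*$ with $R_{\phi,P}(f^*)=R_{\phi,P}$ such that $f^*=\pm t_0$ on $\mathcal X_\pm$ and $|f^*|<t_0$ on $\mathcal X_0$. On $\mathcal X_0$ we take $0$ if $\eta=1/2$, and the smallest minimizer of the conditional risk otherwise.

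**Lemma 6** *Assume (A1), $\lambda_n\to0$ and (5). Then the following limits hold in probability.*

1. *$\frac1n\sum_iy_ib_i\theta(x_i)\to0$ for every bounded measurable $\theta$.*
2. *$\frac1n\sum_i\operatorname{dist}\big(b_i,-\partial\phi(y_if^*(x_i))\big)\to0$.*

**Proof** (Part 1) For $\theta\in H$, the average equals $2\lambda_n\langle f,\theta\rangle_H=O(\sqrt{\lambda_n})$.

Convexity gives $b_i\mu_i\le\phi(0)-\phi(\mu_i)\le\phi(0)$. With (17), this implies $\frac1n\sum_i|b_i\mu_i|\le2\phi(0)$. Let $C_L$ bound the slopes of $\phi$ on $[-L,L]$. For any $\theta'\in H$, splitting according to whether $|\mu_i|\le L$ gives

$$\frac1n\sum_i|b_i|\,|\theta-\theta'|(x_i)\le\frac{C_L}n\sum_i|\theta-\theta'|(x_i)+\frac{2\phi(0)}L\|\theta-\theta'\|_\infty.$$

By universality, $\mathbb E_x|\theta-\theta'|$ can be made arbitrarily small while $\|\theta'\|_\infty\le\|\theta\|_\infty+1$. Choose $L$ first and $\theta'$ second, and apply the law of large numbers.

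(Part 2) Let $\bar f$ be $f$ clipped to $[-t_0,t_0]$. Clipping does not increase the loss, and $\phi(y\bar f(x))$ is a bounded Lipschitz function of $f(x)$. So (5), Hoeffding's inequality and a union bound give

$$R_{\phi,T}(f)\ge R_{\phi,T}(\bar f)\ge R_{\phi,P}(\bar f)-o_P(1)\ge R_{\phi,P}-o_P(1).$$

Put $\mu_i^*=y_if^*(x_i)$ and $B_i=\phi(\mu_i^*)-\phi(\mu_i)+b_i(\mu_i^*-\mu_i)$. By convexity, $B_i\ge0$. By (17), the last display and Part 1,

$$\frac1n\sum_iB_i\le R_{\phi,T}(f^*)-R_{\phi,T}(f)+\frac1n\sum_iy_ib_if^*(x_i)\le o_P(1).$$

The subgradient inequality at $\mu_i$, evaluated at $\mu_i^*\pm\delta$, reads

$$\frac{\phi(\mu_i^*)-\phi(\mu_i^*+\delta)-B_i}{\delta}\le b_i\le\frac{\phi(\mu_i^*-\delta)-\phi(\mu_i^*)+B_i}{\delta}.$$

As $\delta\downarrow0$, the two difference quotients of $\phi$ converge boundedly to the endpoints of $-\partial\phi(\mu_i^*)$. Average the resulting bound on the distance over $i$, let $n\to\infty$, and then let $\delta\downarrow0$. ■

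**Corollary 7** *Under the assumptions of Lemma 6, $\#SV(f_{T,\lambda_n})/n\ge\mathbb E_xG_0(\eta(x))-o_P(1)$.*

**Proof** For $t<t_0$ we have $-\partial\phi(t)\subset[u,\infty)$. So, by Part 2, all but $o_P(n)$ of the points with $\mu_i^*<t_0$ are support vectors. These are the points in $\mathcal X_0$, the negative points in $\mathcal X_+$ and the positive points in $\mathcal X_-$.

By Part 2, the $b_i$ of the negative points in $\mathcal X_+$ sum to at least $vnP(x\in\mathcal X_+,y=-1)-o_P(n)$. By Part 1, so do the $b_i$ of the positive points in $\mathcal X_+$. For the latter, Part 2 gives $\sum(b_i-u)_+=o_P(n)$. Hence at least $(v/u)nP(x\in\mathcal X_+,y=-1)-o_P(n)$ of them are support vectors. The set $\mathcal X_-$ is symmetric, and $1+v/u=1/(1-\gamma_0)$. ■

Outside $[1-\gamma_0,\gamma_0]$, the bound of Steinwart (2003) has integrand $\min\{\eta,1-\eta\}$, which is at most $G_0(\eta)/2$. Corollary 7 therefore confirms the conjecture of Bartlett and Tewari. It holds for every universal kernel and does not need (A2).

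### 4.2 The Main Result and Its Proof

**Theorem 8** *Let $\phi$ satisfy (A1) and (A2). Let $\mathcal X$ be a closed ball, and let $P_x$ have a density $p$. Assume one of the following.*

*(a) The kernel is analytic and universal, and $P$ is non-trivial.*

*(b) The kernel satisfies (K1), and $p\in L^2$.*

*(c) The kernel satisfies (K2), $p\in L^2$, and $P$ is noisy.*

*Then there is a sequence $\bar\lambda_n\to0$ such that, whenever $\lambda_n\to0$ and $\lambda_n\ge\bar\lambda_n$,*

$$\frac{\#SV(f_{T,\lambda_n})}n\to\mathbb E_xG_\phi(\eta(x))$$

*in probability. In cases (b) and (c), if $P$ is noisy, $\phi$ is Lipschitz and $s(R)=o(R)$, one may take $\bar\lambda_n=n^{-a}$ for any $a>0$.*

Theorem 5 of Bartlett and Tewari (2007) is case (a) for losses that are differentiable to the left of $t_0$.

**Proof** Let $\Delta_n(\lambda)$ be the infimum of the $\varepsilon>0$ for which some non-random space $\mathcal V$ of dimension at most $\varepsilon n$ satisfies

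$$\Pr\Big(\max_{t=\pm t_0}\operatorname{err}_{\mathcal V}(f_{T,\lambda}-t)>\varepsilon\Big)\le\varepsilon.$$

The first two steps show that $\Delta_n(\lambda_n)\to0$. The last two deduce the limit.

**Step 1.** We find $\lambda^*>0$ such that $\Delta_n(\lambda_n)\to0$ whenever $\lambda_n\to\lambda\in(0,\lambda^*]$.

Suppose first that we are in case (b) or (c) with $s(R)=o(R)$. Since $\|f\|_H$ is bounded, so are the $b_i$. Moreover, $b_i\ge|\phi'(0)|$ whenever $\mu_i\le0$. By (16), the pairs $(2\lambda_nf,\pm2\lambda_nt_0)$ are admissible in Theorem 4 for a suitable fixed $A$. We use situation (I) in case (b) and situation (II) in case (c). Thus $\Delta_n(\lambda_n)\to0$, and any $\lambda^*$ will do.

In the other cases we follow Steinwart (2004) and Bartlett and Tewari (2007). Let $f_{P,\lambda}$ minimize $\lambda\|\cdot\|_H^2+R_{\phi,P}(\cdot)$ over $H$. The sets $\{f_{P,\lambda}=\pm t_0\}$ are null for small $\lambda$. In cases (b) and (c) this is Lemma 5. In case (a), universality gives $R_{\phi,P}(f_{P,\lambda})\to R_{\phi,P}$ as $\lambda\to0$, so by non-triviality $f_{P,\lambda}$ is a non-constant analytic function for small $\lambda$.

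On every ball of $H$, the objective in (1) converges uniformly in probability to the population objective, which is strongly convex. So $f_{T,\lambda_n}\to f_{P,\lambda}$ in probability in $H$, and hence in the sup norm. Taking $\mathcal V=\operatorname{span}\{1,f_{P,\lambda}\}$ shows that $\Delta_n(\lambda_n)\to0$.

**Step 2.** We let the regularization parameter tend to zero. By Step 1 and a subsequence argument, $\Delta_n\to0$ uniformly on $[1/j,\lambda^*]$ for every $j$. A diagonal argument gives $\bar\lambda_n\to0$ such that

$$\sup_{\bar\lambda_n\le\lambda\le\lambda^*}\Delta_n(\lambda)\to0.$$

Increasing $\bar\lambda_n$ if necessary, we also have (5) for all $\lambda_n\ge\bar\lambda_n$.

For the last assertion of the theorem, note that the $b_i$ are bounded by the Lipschitz constant of $\phi$. If $\lambda_n\ge n^{-a}$, the pairs $(2\lambda_nf,\pm2\lambda_nt_0)$ are then admissible in situation (II) for a fixed $A$. So $\Delta_n(\lambda_n)\to0$ by Theorem 4, and (5) holds by Section 2.3.

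**Step 3.** We draw two consequences from $\Delta_n(\lambda_n)\to0$. The first is immediate:

$$\#\{i:f(x_i)=\pm t_0\}=o_P(n).\tag{18}$$

For the second, let $I_i=I_{(f(x_i)<t_0)}$, and let $\zeta(x,y)$ be bounded with $\mathbb E(\zeta\mid x)=0$. We claim that

$$\frac1n\sum_iI_i\,\zeta(x_i,y_i)=o_P(1).\tag{19}$$

Fix $\varepsilon\in(0,1)$. For large $n$, take $\mathcal V$ as in the definition of $\Delta_n$. With probability at least $1-\varepsilon$, the vector $(I_i)$ differs in at most $\varepsilon n$ places from $(I_{(q(x_i)<0)})$ for some $q\in\mathcal V$. Given $x_1,\dots,x_n$, there are at most $(e/\varepsilon)^{\varepsilon n}$ vectors of the latter form, and the $\zeta(x_i,y_i)$ are independent and centred. By Hoeffding's inequality and a union bound, the average in (19) is at most $C\sqrt{\varepsilon\log(e/\varepsilon)}$ in absolute value with probability at least $1-\varepsilon-o(1)$. Here $C$ depends only on $\zeta$, so (19) follows.

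**Step 4.** We count the support vectors. In the proof of Corollary 7 we saw that all but $o_P(n)$ of the points with $\mu_i^*<t_0$ are support vectors. By symmetry, it remains to count the positive support vectors in $\mathcal X_+$.

For $x_i\in\mathcal X_+$, the interval $-\partial\phi(\mu_i^*)$ is $[0,u]$ if $y_i=1$ and $[v,w]$ if $y_i=-1$. On the other hand, (A2) and monotonicity of $\partial\phi$ give the following.

| | $f(x_i)<t_0$ | $f(x_i)>t_0$ |
|---|---|---|
| $y_i=+1$ | $b_i\ge u$ | $b_i=0$ |
| $y_i=-1$ | $b_i\le v$ | $b_i\ge w$ |

By Part 2 of Lemma 6, these inequalities are equalities up to a total error of $o_P(n)$. The points with $f(x_i)=t_0$ have $b_i\in[0,w]$ and are negligible by (18). Set $c(1)=u$ and $c(-1)=w-v$. We have shown that

$$\sum_{i:\,x_i\in\mathcal X_+}\big|y_ib_i-I_ic(y_i)+wI_{(y_i=-1)}\big|=o_P(n).$$

Now apply Part 1 of Lemma 6 to the bounded function

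$$\theta(x)=I_{(x\in\mathcal X_+)}\frac{\eta(x)}{\eta(x)u+(1-\eta(x))(w-v)}.$$

This gives $\frac1n\sum_iI_i\,\theta(x_i)c(y_i)\to w\,\mathbb E_x[(1-\eta)\theta]$ in probability. The function $\zeta(x,y)=\theta(x)c(y)-I_{(x\in\mathcal X_+,\,y=1)}$ has conditional mean zero. So (19) yields

$$\frac1n\#\{i:x_i\in\mathcal X_+,\ y_i=1,\ f(x_i)<t_0\}\to\mathbb E_x\Big[I_{(x\in\mathcal X_+)}\frac{\eta(1-\eta)w}{\eta u+(1-\eta)(w-v)}\Big].$$

By the table and (18), this is the limiting fraction of positive support vectors in $\mathcal X_+$. The negative points there contribute $\mathbb E_x[I_{(x\in\mathcal X_+)}(1-\eta)]$. Adding the symmetric terms for $\mathcal X_-$, and $P_x(\mathcal X_0)$, gives the expectation of (2). ■

### 4.3 Smoothness Alone Is Not Enough

The conditions on the kernel in Theorem 8 cannot be replaced by infinite differentiability and universality.

**Proposition 9** *Let $\phi$ be the hinge loss. There are a $C^\infty$ universal kernel on $[-1,1]$, a noisy non-trivial $P$ with bounded density and $\mathbb E_xG_\phi(\eta(x))=1/2$, and sample sizes $n_j\to\infty$ with the following property. With probability tending to one, all $n_j$ points are support vectors for every $\lambda\in[1/n_j,1/40]$.*

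**Proof** Let $\mathcal Q_0=\{[-1,-1/2],[1/2,1]\}$. Obtain $\mathcal Q_{j+1}$ by replacing every interval of $\mathcal Q_j$ with the same number (at least two) of disjoint closed subintervals of equal length, keeping a fraction $1-2^{-j-1}$ of its length. The limiting Cantor set $\mathcal C$ has positive measure. Let $P_x$ be uniform on $\mathcal C$, with $\eta=3/4$ for $x>0$ and $\eta=1/4$ for $x<0$. Each of the $M=M_j$ intervals of $\mathcal Q_j$ has probability $1/M$.

For $Q\in\mathcal Q_j$, let $n_Q^+$ and $n_Q^-$ count the points in $Q$ with the more likely and the less likely label. Given $\mathcal Q_j$, choose $n=n_j\ge20M^{3/2}$, and then $\mathcal Q_{j+1}$, so that the following event has probability at least $1-2^{-j}$:

- $n_Q^+\ge0.7n/M$ and $0.2n/M\le n_Q^-\le0.3n/M$ for all $Q\in\mathcal Q_j$;
- no interval of $\mathcal Q_{j+1}$ contains two sample points.

Let $\chi$ be a smooth function with zero set $\mathcal C$. For $Q\in\mathcal Q_j$, let $\chi_Q$ be smooth, equal to $1$ on $Q$ and to $0$ on the other intervals of $\mathcal Q_j$. Define

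$$k(x,x')=\chi(x)\chi(x')e^{-(x-x')^2}+\sum_{j\ge0}\epsilon_j\sum_{Q\in\mathcal Q_j}\chi_Q(x)\chi_Q(x').$$

Here $\epsilon_0=1$, and the $\epsilon_j>0$ decrease so fast that $k$ is $C^\infty$ and $\sum_{l>j}\epsilon_l\le\epsilon_j$. A signed measure that annihilates $H$ is supported on $\mathcal C$, because of the first term. It gives zero mass to every $Q$, because of the second. It is therefore zero, so $k$ is universal.

On the event above, for $x_i\in Q$ and $x_{i'}\in Q'$ with $Q,Q'\in\mathcal Q_j$, we have $k(x_i,x_{i'})=K_{QQ'}+\tau I_{(i=i')}$, where $\tau=\sum_{l>j}\epsilon_l$. The matrix $K$ vanishes between the two halves of $\mathcal C$. Its eigenvalues are at least $\epsilon_j\ge\tau$, and its rows have a common sum $\Sigma\ge M/2$.

We look for a solution of (16) with $b_i=1$ at the less likely labels and $b_i=b_Q$ at the more likely labels in $Q$. The latter points all have margin $1$ exactly when

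$$n_Q^+b_Q-n_Q^-=2\lambda n/\Sigma-\tau(K^{-1}b)_Q\qquad\text{for all }Q.$$

For $b=(b_Q)\in[0,1]^M$, the right side has absolute value at most $4\lambda n/M+\sqrt M\le0.15n/M$. Solving for the $b_Q$ on the left therefore defines a continuous map from $[0,1]^M$ into $(0,1)^M$. By Brouwer's theorem it has a fixed point. At that point, the less likely labels have margin $-1+\tau(1+b_Q)/(2\lambda n)<1$. So (16) holds, and every $b_i$ is positive. ■

## 5. Conclusion

The limiting fraction of support vectors can be determined without analyticity. For the kernels in (K1) and (K2), the irregular spacing of a random sample is enough to keep all but a vanishing fraction of the points off the margin. The limit depends on the loss through three one-sided slopes. Two of them fix the interval in which conditional probabilities can be estimated. The third reflects a possible corner at $-t_0$, which costs sparseness without enlarging that interval.

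Some questions remain. We do not know whether label noise is needed under (K2), or whether square integrability of the density can be dropped. The proof gives no rate of convergence. It also relies on $s(R)\to\infty$, so it says nothing about kernels of finite smoothness.
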